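# A Nearly Tight Bound on the Number of General Integer Variables in Compact Formulations of the TSP and the Discretized Close-Enough TSP

Claude

*Autonomous unpublished manuscript*

We study how many integer variables are needed to formulate the Traveling Salesman Problem (TSP) on $n$ nodes. We consider formulations of polynomial size whose constraints do not depend on the distances and which are exact for all metric distances. We prove that every such formulation has $\Omega(n\log n/\log\log n)$ integer variables, even if these variables have unbounded range and second-order cone constraints are allowed. The best previous lower bound was $\Omega(n/\log n)$, and $O(n\log n)$ variables are known to suffice. Under the same assumptions, the bound extends to the cell model of the Close-Enough TSP in which no cell serves two targets, with $n$ equal to the number of targets. The main tool is a method for restoring integrality exactly within a face of the TSP polytope. It combines the subspace flatness theorem with the weak polynomial Freiman–Ruzsa theorem.

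*Key words:* Traveling Salesman Problem; Close-Enough Traveling Salesman Problem; Mixed-Integer Programming; Extended Formulations; Lower Bounds.

---

## 1. Introduction

The Traveling Salesman Problem (TSP) asks for a shortest tour through $n$ nodes. In the Close-Enough TSP (CETSP), each of $M$ targets has a neighborhood in the plane, and the tour need only meet every neighborhood (Gulczynski et al., 2006). Behdani and Smith (2014) bound the optimal CETSP tour length by dividing the neighborhoods into cells and routing through the cells. Their first two integer programs have a binary variable for every pair or triple of cells. Their third keeps binary variables only for the order of the targets and chooses the cells by a continuous flow. It has $O(M^2)$ binary variables regardless of the number of cells, and it is by far the fastest of the three in their experiments. Later work improves the discretization (Carrabs et al., 2017), or branches on the order and solves a second-order cone program for the rest (Coutinho et al., 2016).

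It is natural to ask how far this kind of reformulation can go. Once the choice of cells has been handed to the continuous variables, can the order be handed over as well? For example, is there a compact model with a constant number of general integer variables per target?

Some integer variables are needed, because the TSP polytope has no linear extended formulation of polynomial size (Yannakakis, 1991; Fiorini et al., 2015; Rothvoss, 2017). Hildebrand et al. (2017) show that a compact mixed-integer formulation has $\Omega(\sqrt{n/\log n})$ integer variables. Cevallos et al. (2018) improve this to $\Omega(n/\log n)$, for all sizes up to $2^{cn}$, and give a compact formulation with $O(n\log n)$ integer variables. Schade et al. (2023) obtain related bounds for stable set and knapsack problems. To our knowledge, the gap of order $\log^2 n$ for the TSP has remained open.

Our contribution is a lower bound of $\Omega(n\log n/\log\log n)$ for formulations of polynomial size whose constraints do not depend on the distances. The answer to the question above is therefore negative. Up to a factor $O(\log\log n)$, such a formulation needs as many integer variables as there are bits in a description of the visiting order.

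The method of Cevallos et al. converts a mixed-integer formulation with $k$ integer variables into an approximate linear one. For precision $\delta$, the size grows by a factor $(1+k/\delta)^{O(k)}$. Two obstacles prevent such a conversion from giving a superlinear bound.

- The recursion of Held and Karp (1962) yields an exact linear formulation of size $2^{O(n)}$. A superlinear bound cannot come from the extension complexity of the whole polytope.
- With $O(n\log K)$ binary variables one can record the position of every node modulo $K$, which excludes all subtours of length less than $K$. The proof must therefore keep paths of length $n^{\Omega(1)}$ intact. At that precision, the conversion costs a factor $\log n$ per integer variable.

We instead fix long paths exactly and restore integrality inside the resulting face. A new flatness statement for lattice polytopes (Proposition 2) shows that this can be done while revealing very little about the nodes next to those paths.

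Several other steps adapt known ideas. The use of residue classes extends the parity argument of Lubin et al. (2022). Section 4 uses conditioning to remove correlations (Raghavendra and Tan, 2012), and a maximality argument in the spirit of containers and spread families (Balogh et al., 2015; Alweiss et al., 2021). Section 5 uses locally consistent solutions of parity systems (Grigoriev, 2001), and follows Chan et al. (2016) in approximating the slacks of a small relaxation by functions of few variables.

Section 2 defines the model and states the results. Section 3 develops the rounding method, and Section 4 selects the paths to be fixed. Section 5 constructs a feasible point outside the TSP polytope, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Definitions and Notation

Logarithms have base two, and $[n]=\{1,\dots,n\}$. We write $H$ for entropy, $I$ for mutual information, and $\chi(T)$ for the edge incidence vector of a tour $T$.

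**Definition 1.** A *formulation* consists of a convex set $Q$ in some Euclidean space and two affine maps $x$ and $z$. The vector $x(w)$ has one coordinate per edge, and $z(w)\in\mathbb R^k$. The set $Q$ is described by linear equations and by constraints $S_j(w)\succeq0$, where each $S_j$ is an affine map into the symmetric matrices of order one or two. With $Q_I=\{w\in Q:z(w)\in\mathbb Z^k\}$, we require the following.

1. Every tour $T$ has a *lift* $w(T)\in Q_I$ with $x(w(T))=\chi(T)$.
2. For every metric distance matrix $l$, the minimum of $l\cdot x(w)$ over $Q_I$ is the optimal tour length.

The formulation has $k$ *integer variables*, and its *size* is the number of constraints $S_j$. □

Constraints of order one are linear inequalities. Those of order two are three-dimensional second-order cone constraints, and a cone constraint of dimension $d$ splits into fewer than $d$ of them. There is no restriction on the coefficients, the number of continuous variables, or the range of $z$. A model with directed arc variables is covered by adding the two variables of each edge.

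In the *cell problem* there are a depot and $M$ pairwise disjoint nonempty sets of cells $N(1),\dots,N(M)$. A tour leaves the depot, visits one cell from each set, and returns. This is the problem solved by the third model of Behdani and Smith when no cell meets two neighborhoods. That model satisfies conditions 1 and 2.

### 2.2 Main Results

**Theorem 1.** For every $C\ge1$ there is a $c>0$ such that, for all sufficiently large $n$, every formulation of the TSP on $n$ nodes of size at most $n^C$ has
$$k\ \ge\ c\,\frac{n\log n}{\log\log n}$$
integer variables.

**Proposition 1.** For fixed $C$, every formulation of the cell problem of size at most $M^C$ has $\Omega(M\log M/\log\log M)$ integer variables. Conversely, there is a linear formulation with $M\lceil\log M\rceil$ binary variables whose size is polynomial in the number of cells.

*Proof.* Select one cell from each set, and add equations setting to zero all edges at the other cells. By considering metrics in which the other cells are far away, we see that the result is a formulation of the TSP on $M+1$ nodes. Theorem 1 gives the lower bound.

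The upper bound uses the standard binary encoding. Send one unit of flow from the depot back to the depot through $M$ layers, each a copy of the set of cells. Let $y_{mp}$ be the flow through $N(m)$ in layer $p$, and require $\sum_p y_{mp}=1$ for every $m$. For each layer $p$ and bit position $b$, declare binary the sum of $y_{mp}$ over those $m$ for which $m-1$ has a one in position $b$. Then each layer uses a single target, so the flow decomposes into tours. □

The remainder of the paper proves Theorem 1. We begin with a reduction. Add the equation $\sum_e x_e=n$, which all lifts satisfy. Every symmetric matrix becomes a metric when a large constant is added to its off-diagonal entries. Condition 2 therefore holds for all objectives, and $x(Q_I)$ lies in the convex hull of the tours.

The directed TSP polytope on $\lfloor n/2\rfloor$ nodes is a face of this hull. To obtain it, split each node into an entry and an exit joined by a forced edge, and allow only exit–entry edges otherwise. If $n$ is odd, subdivide one forced edge. Restricting to this face adds only equations. After renaming $n$ and adjusting $C$, we may thus assume that tours are directed and that
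$$x(Q_I)\subseteq\operatorname{conv}\{\chi(T):T\text{ is a directed tour on }[n]\}.\tag{1}$$
We fix one lift for each tour and write $z(T)=z(w(T))$. We may assume $k\le n^2$. For a nonempty family $\mathcal A$ of tours, $\dim\mathcal A$ denotes the dimension of the affine hull of $z(\mathcal A)$.

## 3. Exact Rounding

We prove a flatness statement for lattice polytopes in Section 3.1 and apply it to families of tours in Section 3.2.

### 3.1 Lattice Polytopes with Large Covering Radius

The covering radius $\operatorname{cov}(K)$ of a convex body $K\subset\mathbb R^s$ is the least $\rho$ such that every translate of $\rho K$ meets $\mathbb Z^s$. A *projection* is a linear map $\pi:\mathbb R^s\to\mathbb R^d$, with $d\ge1$, that maps $\mathbb Z^s$ onto $\mathbb Z^d$. We use two published theorems, in which $c_1,c_2\ge1$ are absolute constants.

**Fact 1** (Gowers et al., 2025, Theorem 1.3). If $B\subset\mathbb Z^d$ is finite and nonempty and $|B+B|\le2^\kappa|B|$, then $B$ has a subset of size at least $2^{-c_1\kappa}|B|$ whose affine hull has dimension at most $c_1\kappa$.

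**Fact 2** (Reis and Rothvoss, 2023). Every convex body $K\subset\mathbb R^s$ has a projection $\pi$ to some $\mathbb R^d$ with
$$\operatorname{vol}_d(\pi K)^{1/d}\le \frac{c_2\log^3(2s)}{\operatorname{cov}(K)}.$$

Fact 2 provides a projection with $(\log s)^{O(1)}$ lattice points per dimension. We need far fewer: the number of bits per dimension must tend to zero. For lattice polytopes this can be achieved.

**Proposition 2.** There is an absolute constant $c_3$ with the following property. Let $A\subset\mathbb Z^s$ be finite with affine hull $\mathbb R^s$, where $s\ge1$, and let $0<\gamma\le1/2$. If $|\pi(A)|\ge2^{\gamma d}$ for every projection $\pi$ to every $\mathbb R^d$, then
$$\operatorname{cov}(\operatorname{conv}A)\le\big(\log(2s)/\gamma\big)^{c_3}.$$

*Proof.* For a finite full-dimensional $B\subset\mathbb Z^s$, let $r(B)$ be the minimum of $(\log|\pi(B)|)/d$ over all projections. We claim that
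$$r(B+B)\ \ge\ r(B)+\frac{\min\{1,r(B)\}}{2(c_1+1)}.\tag{2}$$
Fix a projection $\pi$ to $\mathbb R^d$, put $B'=\pi(B)$, and define $\kappa$ by $|B'+B'|=2^\kappa|B'|$. It suffices to show that $\kappa/d$ is at least the last term of (2). This is clear if $c_1\kappa>d/2$.

Otherwise, let $B''\subseteq B'$ be given by Fact 1. Let $\pi'$ be a projection whose kernel is the direction space of the affine hull of $B''$. Its rank is at least $d/2$. For points $b\in B'$ with distinct images under $\pi'$, the sets $b+B''$ are disjoint subsets of $B'+B'$. Hence $|\pi'(B')|\le2^{(c_1+1)\kappa}$, and so $(c_1+1)\kappa\ge r(B)d/2$. This proves (2).

Put $a=c_2\log^3(2s)$. Since $r(A)\ge\gamma$, inequality (2) shows that after $i=O(\log(1/\gamma)+\log(2a))$ doublings, the sum $B$ of $2^i$ copies of $A$ satisfies $r(B)>\log(2a)$.

Let $K=\operatorname{conv}B=2^i\operatorname{conv}A$, and suppose that $\rho=\operatorname{cov}(K)\ge1$. Take $\pi$ from Fact 2. The body $\rho\,\pi K$ contains a fundamental domain of $\mathbb Z^d$. The translates of this domain by the points of $\pi(B)$ are disjoint and lie in $(1+\rho)\pi K$. Therefore
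$$|\pi(B)|\le(2\rho)^d\operatorname{vol}_d(\pi K)\le(2a)^d,$$
contradicting $r(B)>\log(2a)$. Thus $\rho<1$ and $\operatorname{cov}(\operatorname{conv}A)\le2^i$. □

### 3.2 Roundable Families

Set
$$\eta=1/\log n,\qquad\gamma=1/\log^2n,\qquad q=\lceil(\log n)^{3c_3+2}\rceil.$$
Let $\mathcal F$ be a largest family of tours on which $z$ is constant modulo $q$. Then
$$\log|\mathcal F|\ \ge\ \log(n-1)!-k\log q.\tag{3}$$

**Definition 2.** A nonempty family $\mathcal A$ is *roundable* if, for every $v$ in the affine hull of $z(\mathcal A)$, there is a $y\in\operatorname{conv}z(\mathcal A)$ such that $(1-\eta)v+\eta y\in\mathbb Z^k$. □

The point $y$ is built from tours of $\mathcal A$. Rounding therefore preserves every arc that these tours have in common.

**Proposition 3.** For large $n$, every nonempty $\mathcal A\subseteq\mathcal F$ has a partition into roundable families such that the part $R$ containing a uniformly random tour of $\mathcal A$ satisfies
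$$H(R)\le\gamma\,(\dim\mathcal A-\mathbb E\dim R).$$

*Proof.* We use induction on $\dim\mathcal A$. If $\mathcal A$ is roundable, as it is in dimension zero, take the trivial partition.

Otherwise fix $T_0\in\mathcal A$ and let $A=(z(\mathcal A)-z(T_0))/q$. Regard $A$ as a subset of the lattice of integer points in its linear span. We have $\operatorname{cov}(\operatorname{conv}A)>\eta q$. Indeed, if this failed, every set $(1-\eta)(v-z(T_0))+\eta q\operatorname{conv}A$ would contain an integer point, and $\mathcal A$ would be roundable.

For large $n$ we have $\eta q\ge(\log(2k)/\gamma)^{c_3}$. Proposition 2 thus gives a projection of some rank $d$ that takes fewer than $2^{\gamma d}$ values on $A$. Partition $\mathcal A$ by this value. The partition has entropy at most $\gamma d$, and every part has dimension at most $\dim\mathcal A-d$. Apply the induction hypothesis to the parts. □

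## 4. Selecting the Fixed Paths

We now find a roundable family whose tours share many paths, called *wires*, and in which the nodes next to the wires remain very free.

Put $t=\lfloor n^{1/3}\rfloor$ and $\tau=\lfloor n^{1/9}\rfloor$. A *block* is an element of $\Omega=[n]^5$, and a *word* is an element of $U=[t]\times\Omega\times\Omega$. Given $t$ wires, a tour *contains* the word $(i,A,B)$ if it traverses $A$, wire $i$, and $B$ consecutively.

**Proposition 4.** For every $\sigma>0$ there is an $\varepsilon>0$ such that the following holds for large $n$. Suppose that $k\le\varepsilon n\log n$ and $\log|\mathcal F|\ge(1-\varepsilon)n\log n$. Then there are a roundable family $\mathcal R\subseteq\mathcal F$, a list of $t$ wires with at most $n^{1/5}$ nodes each that lie in every tour of $\mathcal R$, a set $W\subseteq U$, and a probability measure $\mu$ on $U$, such that:

(a) $\mu(u)\ge1/(100|U|)$ for all $u\in W$;

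(b) with probability at least $1-n^{-1/10}$, some tour of $\mathcal R$ contains all of $\tau$ independent samples from $\mu$;

(c) for independent uniform $i,i'\in[t]$ and $A,B\in\Omega$,
$$\Pr[(i,A,B)\in W\text{ and }(i',B,A)\in W]\ge n^{-\sigma}.$$

Property (c) says that a block that can follow one wire can often precede another. This will allow us to close subtours.

The proof occupies Sections 4.1–4.4. In these sections, constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed.

### 4.1 A Stable Subfamily

Write each tour as a sequence starting at node 1. Let $L$ be the largest power of two not exceeding $n^{1/10}$, and let $N=\lfloor n/(5L)\rfloor$. Cut the first $5NL$ entries into blocks $Y_1,\dots,Y_{NL}$. Group these into *segments* $G_1,\dots,G_N$ of $L$ consecutive blocks.

For nonempty $\mathcal A\subseteq\mathcal F$, define
$$\Phi(\mathcal A)=\log|\mathcal A|-\dim\mathcal A-\tfrac14\sum_pH(Y_p)-\tfrac14\sum_sH(G_s),$$
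where the entropies refer to a uniformly random tour of $\mathcal A$. Let $\mathcal F_0$ maximize $\Phi$. From now on, $T$ is uniform on $\mathcal F_0$.

Each of the two entropy sums lies between $\log|\mathcal A|-5L\log n$ and $n\log n$. Hence
$$\tfrac12\log|\mathcal F_0|+o(n)\ \ge\ \Phi(\mathcal F_0)\ \ge\ \Phi(\mathcal F)\ \ge\ (\tfrac12-2\varepsilon)n\log n,$$
which gives
$$H(T)\ge(1-5\varepsilon)n\log n.\tag{4}$$

Let $Z$ be any function of $T$, and let $\mathcal F_Z$ consist of the tours of $\mathcal F_0$ with the same value of $Z$. We have $\mathbb E\log|\mathcal F_Z|=\log|\mathcal F_0|-H(Z)$. Averaging the inequality $\Phi(\mathcal F_Z)\le\Phi(\mathcal F_0)$ therefore gives
$$\big(\dim\mathcal F_0-\mathbb E\dim\mathcal F_Z\big)+\tfrac14\sum_pI(Y_p;Z)+\tfrac14\sum_sI(G_s;Z)\ \le\ H(Z).\tag{5}$$
All three terms on the left are nonnegative.

### 4.2 A Scale at Which Left and Right Look Alike

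An *interval of level* $h\le\log L$ consists of $2^h$ consecutive block positions, starting just after a multiple of $2^h$. Write $Y_D$ for the blocks in an interval $D$. By (4) and subadditivity, a uniformly random interval of level $h$ satisfies
$$\mathbb E_D\,H(Y_D)\ge(1-6\varepsilon)\,5\cdot2^h\log n.\tag{6}$$

Let $\theta_D$ be the law of $Y_p$ for $p$ uniform in $D$, and let $g(h)$ be the average of $H(\theta_D)$ over the intervals of level $h$. Concavity of entropy shows that $g$ is nondecreasing. By (6), its values lie between $(1-6\varepsilon)5\log n$ and $5\log n$. We can therefore fix a level $h\ge\frac12\log L$ with $g(h)-g(h-1)=O(\varepsilon)$.

Let $D$ be a random interval of this level, with halves $D^-$ and $D^+$. Pinsker's inequality gives
$$\mathbb E\|\theta_{D^-}-\theta_{D^+}\|_1=O(\sqrt\varepsilon).$$
Choose $p\in D^-$ and $p'\in D^+$ independently and uniformly. Applying (5) with $Z=Y_p$ shows that the average of $I(Y_p;Y_{p'})$ is at most $20\log n/2^{h-1}=o(1)$.

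It follows that the law of $(Y_p,Y_{p'})$, with $D,p,p'$ and $T$ all random, is within $O(\sqrt\varepsilon)$ in $\ell_1$ of
$$\pi_0=\mathbb E_D\,[\theta_{D^-}\otimes\theta_{D^-}].$$
This law is symmetric: $\pi_0(A,B)=\pi_0(B,A)$.

### 4.3 Growing the Wires

Put $\xi=\varepsilon^{1/3}$ and $J=\lfloor\xi2^h\rfloor$. A random *frame* is a triple $(D,a,b)$. Here $D$ is as above, $a$ is uniform in $D^-$ without its first $J$ positions, and $b$ is independently uniform in $D^+$ without its last $J$ positions.

Draw $t$ independent frames. For frame $i$, define
$$Z^i_j=(Y_{a-j},\dots,Y_{b+j})\quad(0\le j\le J),\qquad X^i_j=(Y_{a-j-1},Y_{b+j+1})\quad(0\le j<J).$$
Thus $Z^i_j$ is wire $i$ in round $j$, and $X^i_j$ is the pair of blocks next to it. Let $Z_j$ and $X_j$ collect these variables over all $i$. The variable $Z_{j+1}$ carries the same information as $(Z_j,X_j)$.

Put $R_{-1}=\mathcal F_0$. In round $j<J$, apply Proposition 3 to the tours of $R_{j-1}$ that have the same value of $Z_j$ as $T$. Let $R_j$ be the part containing $T$. It is roundable, and it determines $Z_j$ and $R_{j-1}$. Given $R_j$, the tour $T$ is uniform on $R_j$.

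**The partitions reveal little.** For fixed frames, put $e=\sum_{j<J}H(R_j\mid Z_j,R_{j-1})$. Proposition 3, inequality (5), and the chain rule give, in turn,
$$e\ \le\ \gamma(\dim\mathcal F_0-\mathbb E\dim R_{J-1})\ \le\ \gamma H(R_{J-1})\ \le\ \gamma(e+5t2^h\log n).$$
Since $\gamma=1/\log^2n$, it follows that $e=o(tJ)$. The chain rule also gives
$$e+\sum_{j<J}H(X_j\mid R_j)=H(R_{J-1},X_{J-1}\mid Z_0)\ \ge\ H(Z_J\mid Z_0)=\sum_{j<J}H(X_j\mid Z_j).$$
From now on $j$ is uniform in $\{0,\dots,J-1\}$. We have shown that
$$\mathbb E_j\,[H(X_j\mid Z_j)-H(X_j\mid R_j)]=o(t).\tag{7}$$

**The wires are nearly independent.** Let $G^i$ be the segment containing frame $i$. Its index is uniform and independent of the earlier frames. By (5), the average of $I(G^i;G^1,\dots,G^{i-1})$ over the frames is at most $20tL\log n/N$. Summing over $i$ gives
$$\mathbb E_{\rm frames}\Big[\sum_iH(G^i)-H(G^1,\dots,G^t)\Big]=O(t^2L\log n/N)=o(1).\tag{8}$$
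The bracket is the relative entropy between the joint law of the segments and the product of their marginals. It can only decrease when each $G^i$ is replaced by a function of $G^i$.

Given the frames and $j$, let $\nu_i$ be the conditional law of $X^i_j$ given $Z^i_j$, and put $\Pi=\nu_1\otimes\dots\otimes\nu_t$. Let $\mathcal S$ be the set of values of $X_j$ on $R_j$. The relative entropy of the conditional law of $X_j$ given $R_j$, with respect to $\Pi$, is at least $-\log\Pi(\mathcal S)$. Its expectation over $T$ is
$$\Big[\sum_iH(X^i_j\mid Z^i_j)-H(X_j\mid Z_j)\Big]+\big[H(X_j\mid Z_j)-H(X_j\mid R_j)\big].$$
The first bracket is at most the bracket in (8), applied to the pairs $(Z^i_j,X^i_j)$. Together with (7), this yields
$$\mathbb E[-\log\Pi(\mathcal S)]=o(t).\tag{9}$$

**The neighboring blocks are spread out and nearly symmetric.** By the chain rule, the sum over $j$ of $10\log n-H(X^i_j\mid Z^i_j)$ is at most $5\cdot2^h\log n-H(Y_D)$. Thus (6) gives
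$$\mathbb E[10\log n-H(\nu_i)]=O(\xi^2\log n).$$

Call a word $(i,A,B)$ *light* if $\nu_i(A,B)\le n^{\xi-10}$. In the identity $10\log n-H(\nu_i)=\sum\nu_i\log(n^{10}\nu_i)$, the negative terms sum to at least $-1$. The expected $\nu_i$-mass of the words that are not light is therefore $O(\xi)$.

Let $\nu_i'$ be $\nu_i$ restricted to light words, and put $m=t^{-1}\sum_i\nu'_i$. Fix $j$. If the pairs (frame $i$, $Z^i_j$) were independent, a variance computation would give
$$\mathbb E\|m-\mathbb Em\|_1\le n^5\big(\mathbb E\|m-\mathbb Em\|_2^2\big)^{1/2}\le\sqrt{n^\xi/t}=o(1).$$
By (8) and Pinsker's inequality, these pairs are within $o(1)$ of independence in total variation. The bound $\mathbb E\|m-\mathbb Em\|_1=o(1)$ thus holds for the true distribution as well.

The vector $\mathbb E\nu_i$ is the law of $X_j^i$ for a random frame. The two positions in $X_j^i$ are within $O(\xi)$ in total variation of the positions $p,p'$ of Section 4.2. Hence $\|\mathbb E\nu_i-\pi_0\|_1=O(\xi)$. Combining these estimates and averaging over $j$, we obtain
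$$\mathbb E\|m-\pi_0\|_1=O(\xi).\tag{10}$$

Take $\varepsilon$ sufficiently small. By (9), (10) and Markov's inequality, we can fix the frames, the round $j$, and a value $\mathcal R$ of $R_j$ such that
$$\Pi(\mathcal S)\ge2^{-t/200},\qquad\|m-\pi_0\|_1\le0.01.\tag{11}$$
The wires are the corresponding values of $Z_j^1,\dots,Z_j^t$.

### 4.4 Words That Can Be Prescribed Together

Identify each member of $\mathcal S$ with its set of $t$ words, and define $\bar\nu(i,A,B)=\nu_i(A,B)/t$. Choose a nonempty $\mathcal S'\subseteq\mathcal S$ that maximizes
$$\Pi(\mathcal S')\big/\,\bar\nu\big(\textstyle\bigcup\mathcal S'\big)^{t/2}.$$
Put $W_0=\bigcup\mathcal S'$, and let $\mu$ be $\bar\nu$ conditioned on $W_0$.

The arithmetic–geometric mean inequality gives $\Pi(\mathcal S')\le\bar\nu(W_0)^t$. Comparing $\mathcal S'$ with $\mathcal S$ then shows that $\bar\nu(W_0)^{t/2}\ge\Pi(\mathcal S)$. By (11), $\bar\nu(W_0)\ge0.99$.

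To prove (b), draw the samples one at a time. Suppose that the members of $\mathcal S'$ containing the first $i$ samples form a family $\mathcal S_i$ with $\Pi(\mathcal S_i)\ge(2|U|)^{-i}\Pi(\mathcal S')$. Call a word *rare* if the members of $\mathcal S_i$ containing it have mass less than $\Pi(\mathcal S_i)/(2|U|)$.

Deleting all members that contain a rare word leaves at least half of the mass of $\mathcal S_i$. The union of the remaining members has no rare word. By the maximality of $\mathcal S'$,
$$\big(1-\mu(\text{rare words})\big)^{t/2}\ge(2|U|)^{-(i+1)}.$$
The next sample is thus rare with probability at most $2(i+1)\ln(2|U|)/t$. If it is not rare, the hypothesis holds for $i+1$. The total failure probability is $O(\tau^2\log n/t)\le n^{-1/10}$, which proves (b).

Let $W$ consist of the light words $u\in W_0$ with $\bar\nu(u)\ge1/(100|U|)$. Then (a) holds. Put
$$m'(A,B)=\sum_{i:\,(i,A,B)\in W}\bar\nu(i,A,B).$$
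Passing from $m$ to $m'$ removes mass at most $0.02$, so $\|m'-\pi_0\|_1\le0.03$. Since $\pi_0$ is symmetric,
$$\sum_{A,B}\min\{m'(A,B),m'(B,A)\}\ge\tfrac12.$$

All words of $W$ are light, so the fraction of indices $i$ with $(i,A,B)\in W$ is at least $n^{10-\xi}m'(A,B)$. By the Cauchy–Schwarz inequality, the probability in (c) is at least $n^{-2\xi}/4$. Taking $\xi<\sigma/2$ completes the proof of Proposition 4. □

## 5. A Feasible Point Outside the TSP Polytope

Sections 5.1 and 5.2 encode an unsatisfiable parity system in a gadget of constant size. Section 5.3 shows that, for a suitable placement of the gadget, each constraint of the formulation sees only a small part of it. Section 5.4 derives the contradiction.

### 5.1 A Parity System

Fix an integer $\ell\ge3$. Let $\Gamma$ be a connected bipartite cubic graph in which the deletion of any $\ell$ or fewer edges leaves a component with more than half of the vertices. Any sufficiently large bipartite cubic expander has this property. Color the edges properly with colors 1, 2 and 3, and assign to the vertices bits $b_v$ with odd sum.

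Introduce a Boolean variable $\alpha_e$ for each edge, whose *class* is the color of $e$. Introduce also a Boolean variable $\beta_v$ of class 4 for each vertex. Consider the system
$$\beta_v+\sum_{e\ni v}\alpha_e\equiv b_v\pmod2\qquad\text{for every vertex }v.\tag{12}$$
Each $\alpha$ determines a unique solution $\beta(\alpha)$. Summing the equations shows that $\beta(\alpha)\ne0$.

Each equation forbids eight assignments to its four variables, and we call each forbidden assignment a *clause*. A clause involves one variable of each class.

The following fact is standard, and we include its short proof.

**Proposition 5.** There are real numbers $\lambda(\alpha)$ with sum one such that $\sum_\alpha\lambda(\alpha)\beta_v(\alpha)=0$ for every $v$, and $\sum_\alpha\lambda(\alpha)g(\alpha)\ge0$ for every nonnegative function $g$ of at most $\ell$ coordinates of $\alpha$.

*Proof.* Let $P_v$ be the uniform distribution on those $\alpha$ for which $\beta(\alpha)$ equals one exactly at $v$. Such $\alpha$ exist because $\Gamma$ is connected.

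Let $S$ be a set of at most $\ell$ edges. The marginal of $P_v$ on $S$ is the same for all $v$ in the large component of $\Gamma-S$, as one sees by flipping $\alpha$ along a path in that component. These marginals are consistent, since the large component only grows when $S$ shrinks.

Define $\lambda$ by giving it the Fourier coefficients of these marginals up to degree $\ell$, and zero coefficients in higher degrees. Then $\lambda$ has exactly these marginals. Finally, if $S$ consists of the three edges at $v$, then $v$ is outside the large component. Hence $\beta_v=0$ under the marginal on $S$. □

### 5.2 The Gadget

The gadget has two *pools*, indexed by $r\in\{1,2\}$. For every ordered pair of clauses $\kappa=(\kappa_1,\kappa_2)$, each pool has one *main track* and four *side tracks*, numbered 1 to 4. A track consists of five nodes, at levels $0,\dots,4$. On side track $h$, consecutive levels are joined by fixed arcs, except for levels $h-1$ and $h$.

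**Switches.** Each pool $r$ has one switch for each variable $y$ of (12). Let $h$ be the class of $y$, and list as $\kappa^1,\dots,\kappa^s$ the pairs whose $r$-th clause involves $y$. The switch has tails $a_1,\dots,a_{2s}$ at level $h-1$ and heads $b_1,\dots,b_{2s}$ at level $h$, defined as follows.

- The tail $a_{2i-1}$ lies on the main track of $\kappa^i$, and $a_{2i}$ lies on its side track $h$.
- The heads $b_{2i-1}$ and $b_{2i}$ lie on the same two tracks. The one on the main track is $b_{2i-1+y_0}$, where $y_0$ is the value of $y$ in the $r$-th clause of $\kappa^i$.

*State* $y\in\{0,1\}$ of the switch consists of the arcs $a_i\to b_{i+y}$, with indices modulo $2s$. The two states are the only perfect matchings of tails to heads that use these arcs.

An assignment to all variables divides a pool into paths of five nodes, which we again call blocks. Consider the block that starts on the main track of $\kappa$ in pool $r$. If the assignment violates $\kappa_r$, that is, agrees with this forbidden assignment, the block remains on the main track throughout. Otherwise it moves to a side track and remains there.

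**Links.** For every $\kappa$ and $r$ there is a *link wire*. One arc joins the last node of the main track of $\kappa$ in pool $r$ to the start of this wire. Another joins the end of the wire to the first node of the main track of $\kappa$ in pool $3-r$. If pool 1 violates $\kappa_1$ and pool 2 violates $\kappa_2$, the two main tracks and the two link wires of $\kappa$ form a cycle.

**Patterns.** Give each side track a private wire and a private block of five nodes. The *letters* of the gadget are its wires, pool nodes, and private nodes.

Given $\alpha$, set both pools according to $(\alpha,\beta(\alpha))$. No clause is violated, so no block both starts and ends on main tracks. The *pattern* $P(\alpha)$ consists of the following formal words:

- each link wire, with the block that precedes it and the block that follows it;
- each block that starts and ends on side tracks, preceded by the private block and private wire of its starting track.

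Let $V$ be the set of formal words occurring in some pattern. Each has eleven letters. We use three properties.

(G1) The words of a pattern have pairwise disjoint sets of letters.

(G2) Each word shares a letter with at most 3000 words of $V$.

(G3) Whether a given word belongs to $P(\alpha)$ depends on at most 24 coordinates of $\alpha$.

Property (G1) holds because every block is used in exactly one word. For (G2), a pool node lies on at most 16 possible blocks, so every letter occurs in at most 256 words. For (G3), a word involves at most eight switches, and each state depends on at most three coordinates.

**Placement.** Let $\varphi$ send each wire letter to a uniform element of $[t]$ and each node letter to a uniform element of $[n]$, independently. It maps $V$ into $U$.

The letters fall into twelve groups. Node letters are grouped by pool and level, with a private block counted in the pool opposite to its track. Wire letters are grouped by the pool of the block that follows them.

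Let $M_0$ be the largest size of a group. Suppose that a subset of a product of twelve probability spaces has measure $\delta$, and draw $M_0$ independent points from each factor. Jensen's inequality, applied to one factor at a time, shows that all transversals lie in the subset with probability at least $\delta^{M_0^{12}}$ (compare Erdős, 1964). Apply this to the event in Proposition 4(c), with $\sigma=M_0^{-12}/100$. We obtain
$$\Pr[\varphi(V)\subseteq W]\ge n^{-1/100}.\tag{13}$$

**A valid inequality.** Suppose that $\varphi$ is injective on wire letters and on node letters, and identify the gadget with its image. Its *gadget arcs* are the fixed arcs, the arcs of both states of every switch, and the arcs attaching the link wires. For every switch of a variable $\beta_v$, in either pool, mark one arc of state 1. Define
$$\Psi(x)=\sum_{u}\big(1-x(\text{gadget arcs leaving }u)\big)+x(\text{marked arcs}),$$
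where $u$ ranges over the tails of gadget arcs.

**Proposition 6.** Let $n$ be large.

(i) On tours, $\Psi$ takes integer values between 0 and a constant $\Psi_{\max}$ that depends only on $\ell$.

(ii) If $T$ contains the words of $\varphi(P(\alpha))$, then $\Psi(\chi(T))=2\sum_v\beta_v(\alpha)$.

(iii) If $T$ contains all link wires, then $\Psi(\chi(T))\ge1$.

*Proof.* Parts (i) and (ii) follow from the definition. For (iii), suppose that $\Psi(\chi(T))=0$. Every tail is then left by a gadget arc. Hence $T$ uses all fixed arcs, all attaching arcs, and one full state of every switch.

No marked arc is used, so $\beta=0$ in both pools. Each pool therefore violates a clause. The tour then contains a cycle with at most $2n^{1/5}+10<n$ nodes, which is impossible. □

### 5.3 Each Constraint Sees Few Words

Let $f:U^\tau\to[0,1]$ be symmetric. For a tuple $E$ of words, let $f[E]$ be the expectation of $f$ when $|E|$ arguments are set to $E$ and the others are drawn independently from $\mu$.

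**Proposition 7.** For every integer $C'\ge1$ there is an $\ell_0=\ell_0(C')$ with the following property. Fix a gadget, for any $\ell$, and a constant $\delta>0$. Let $\mathcal G$ be a family of at most $n^{C'}$ symmetric functions from $U^\tau$ to $[0,1]$. Outside an event of probability $O(1/n)$, the inclusion $\varphi(V)\subseteq W$ implies that each $f\in\mathcal G$ has a set $V_f\subseteq V$ with $|V_f|\le\ell_0$ such that
$$\big|f[\varphi(P)]-f[\varphi(P\cap V_f)]\big|\le\delta\big(f[\varphi(P\cap V_f)]+n^{-C'}\big)\quad\text{for every pattern }P.\tag{14}$$

It is essential that $\ell_0$ does not depend on the gadget.

*Proof.* Constants in $O(\cdot)$ may depend on $C'$, $\delta$ and the gadget. For tuples $E_0$ and $E$ of at most $|V|$ words, with $|E|=d\ge1$, define
$$\Delta(E_0;E)=\sum_{E'\subseteq E}(-1)^{d-|E'|}f[E_0\cup E'].$$
Call $(E_0;E)$ a *jump* if $|\Delta(E_0;E)|>\delta2^{-|V|}(f[E_0]+n^{-C'})$. We first show that jumps are rare.

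Fix $E_0$, and let $E$ have law $\mu^d$. Let $\mathbb E_i$ average over the $i$-th entry of $E$. Then $\Delta(E_0;\cdot)$ is obtained by applying the self-adjoint operator $\prod_i(1-\mathbb E_i)$ to $f[E_0\cup\cdot]$. Let $\psi$ be the result of applying the same operator to the sign of $\Delta(E_0;\cdot)$. We have $|\psi|\le2^d$, the function $\psi$ has mean zero in each argument, and
$$\mathbb E|\Delta(E_0;E)|=\mathbb E\big[f[E_0\cup E]\,\psi(E)\big].$$

Among the $\tau-|E_0|$ free arguments of $f$, choose $d$ disjoint groups of equal size $b\ge\tau/(2d)$. Let $\bar\psi$ be the average of $\psi$ over the $b^d$ transversals of these groups. By symmetry, the last expectation equals $\mathbb E[f(E_0,\cdot)\bar\psi]$.

Let $p=100C'$. In the expansion of $\mathbb E\bar\psi^{\,p}$, a term vanishes if some argument occurs in only one factor. There are $O(b^{dp/2})$ other terms, so $\|\bar\psi\|_p=O(b^{-d/2})=O(n^{-d/18})$. Since $0\le f\le1$, Hölder's inequality gives
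$$\mathbb E|\Delta(E_0;E)|\le f[E_0]^{1-1/p}\,O(n^{-d/18})\le\big(f[E_0]+n^{-C'}\big)\,O(n^{-d/18+1/100}).$$
Now let $E$ be uniform on $U^d$. By Markov's inequality and Proposition 4(a), for large $n$,
$$\Pr[E\in W^d\text{ and }(E_0;E)\text{ is a jump}]\le n^{-d/25}.\tag{15}$$

We construct $V_f$ greedily, starting from the empty set. Suppose that there are a pattern $P$ and a nonempty $E\subseteq P\setminus V_f$ such that $(\varphi(P\cap V_f);\varphi(E))$ is a jump. We then replace $V_f$ by the set of all words that share a letter with a word of $V_f\cup E$. We stop when there is no jump, or when the sizes of the chosen sets $E$ add up to at least $d^*=25(C'+1)$.

Consider any fixed sequence of choices $(P,E)$. At each step, the letters of $E$ are distinct from those of $P\cap V_f$, by (G1). They are also distinct from all letters involved in earlier jumps, because every word containing such a letter is already in $V_f$. Conditioned on the images of all other letters, $\varphi(E)$ is uniform on $U^{|E|}$.

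By (15), the probability that the sequence consists of jumps and that $\varphi(V)\subseteq W$ is at most $n^{-\sum|E|/25}$. There are $O(1)$ sequences and at most $n^{C'}$ functions. Outside an event of probability $O(1/n)$, the inclusion $\varphi(V)\subseteq W$ therefore implies that every construction stops for lack of a jump, after fewer than $d^*$ steps.

By (G2), we then have $|V_f|\le\ell_0:=d^*\,3001^{d^*}$. Finally,
$$f[\varphi(P)]-f[\varphi(P\cap V_f)]=\sum_{\emptyset\ne E\subseteq P\setminus V_f}\Delta(\varphi(P\cap V_f);\varphi(E)).$$
There are fewer than $2^{|V|}$ terms, and none is a jump. This proves (14). □

### 5.4 Proof of Theorem 1

We may assume that $C$ is an integer. Choose the constants in the following order.

1. Put $C'=2C+2$ and $\ell=24\,\ell_0(C')$.
2. Take $\lambda$ from Proposition 5 and the gadget from Section 5.2. Write $\|\lambda\|=\sum_\alpha|\lambda(\alpha)|$.
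3. Take $\sigma$ as in (13), and $\varepsilon$ from Proposition 4.
4. Take $\delta\in(0,1/3)$ sufficiently small in terms of $\|\lambda\|$ and $\Psi_{\max}$.

Suppose that $k\le cn\log n/\log\log n$. Since $\log q=O(\log\log n)$, inequality (3) shows that the hypotheses of Proposition 4 hold when $c$ is small enough. Let $\mathcal R$, $W$ and $\mu$ be as in that proposition.

For a signed measure $\Lambda$ on $\mathcal R$, write $S_j(\Lambda)=\sum_T\Lambda(T)S_j(w(T))$. Write $S_j(T)$ for $S_j(w(T))$.

**Normalizing the constraints.** Restrict $S_j$ to the span of the ranges of the matrices $S_j(T)$, for $T\in\mathcal R$. If this span is zero, the constraint holds on all affine combinations of their lifts and can be ignored.

Otherwise choose a probability measure $\rho_j$ on $\mathcal R$ that maximizes $\det S_j(\rho_j)$, and change basis so that $S_j(\rho_j)$ is the identity. First-order optimality gives $\operatorname{tr}S_j(T)\le2$ for all $T\in\mathcal R$. Fix a set $\mathcal N_j$ of $O(n^{C+1})$ unit vectors such that every unit vector of the span is within $n^{-C-1}$ of one of them.

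**Placing the gadget.** Call $X\in U^\tau$ *realizable* if some tour of $\mathcal R$ contains all its words. In that case fix such a tour $T(X)$, depending only on the set of these words. For every $j$ and $u\in\mathcal N_j$, define
$$f_{j,u}(X)=\tfrac12\,u^{\mathsf T}S_j(T(X))\,u$$
if $X$ is realizable, and $f_{j,u}(X)=0$ otherwise. These are at most $n^{C'}$ symmetric functions with values in $[0,1]$.

Let $X$ consist of $\varphi(P(\alpha))$ together with independent samples from $\mu$. Let $\omega_\alpha$ be the law of $T(X)$, restricted to the event that $X$ is realizable. Thus
$$\tfrac12u^{\mathsf T}S_j(\omega_\alpha)u=f_{j,u}[\varphi(P(\alpha))].$$

By (G1), the words of $\varphi(P(\alpha))$ are independent and uniform. Proposition 4(a), Proposition 4(b) and Markov's inequality show that the probability that they all lie in $W$ while $\omega_\alpha$ has mass less than $1-\delta$ is $O(n^{-1/10})$. The probability that $\varphi$ is not injective is $O(1/t)$.

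By (13) and Proposition 7, we can therefore fix an injective $\varphi$ such that every $\omega_\alpha$ has mass at least $1-\delta$ and (14) holds for every $f_{j,u}$.

**A point of $Q$.** Define the signed measures
$$\Lambda_1=\sum_\alpha\big(\lambda(\alpha)+3\delta|\lambda(\alpha)|\big)\omega_\alpha,\qquad\Lambda=\Lambda_1+\delta n^{-C}\sum_j\rho_j.$$
Fix $f=f_{j,u}$ and put $g(\alpha)=f[\varphi(P(\alpha)\cap V_f)]$. By (G3), $g$ is a nonnegative function of at most $\ell$ coordinates. Inequality (14) gives, for either sign of $\lambda(\alpha)$,
$$\big(\lambda(\alpha)+3\delta|\lambda(\alpha)|\big)f[\varphi(P(\alpha))]\ \ge\ \lambda(\alpha)g(\alpha)-2\delta|\lambda(\alpha)|n^{-C'}.$$
Summing over $\alpha$ and applying Proposition 5, we obtain
$$u^{\mathsf T}S_j(\Lambda_1)u\ge-4\delta\|\lambda\|n^{-C'}\qquad\text{for all }u\in\mathcal N_j.$$
The matrix $S_j(\Lambda_1)$ has norm $O(\|\lambda\|)$. Its least eigenvalue is therefore at least $-O(\|\lambda\|n^{-C-1})$. The second term of $\Lambda$ contributes at least $\delta n^{-C}$ times the identity. Hence $S_j(\Lambda)\succeq0$ for every $j$, when $n$ is large.

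The total mass of $\Lambda$ is $1+O(\delta\|\lambda\|)$, which is at least $1/2$ for small $\delta$. Let $w^*$ be $\sum_T\Lambda(T)w(T)$ divided by this mass. As an affine combination of lifts, it satisfies the equations of $Q$. It also satisfies every constraint $S_j$, so $w^*\in Q$.

By Propositions 5 and 6,
$$\sum_T\Lambda(T)\Psi(\chi(T))=2\sum_\alpha\lambda(\alpha)\sum_v\beta_v(\alpha)+O(\delta\|\lambda\|\Psi_{\max})=O(\delta\|\lambda\|\Psi_{\max}),$$
with absolute implied constants. Our choice of $\delta$ thus ensures that $\Psi(x(w^*))\le1/2$.

**Rounding.** The family $\mathcal R$ is roundable, and $z(w^*)$ lies in the affine hull of $z(\mathcal R)$. There is therefore a convex combination $w'$ of lifts of tours of $\mathcal R$ such that
$$\hat w=(1-\eta)w^*+\eta w'$$
has $z(\hat w)\in\mathbb Z^k$. Thus $\hat w\in Q_I$, and for large $n$,
$$\Psi(x(\hat w))\le\tfrac12+\eta\Psi_{\max}<1.$$

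The point $\hat w$ is an affine combination of lifts of tours of $\mathcal R$. Hence $x(\hat w)$ equals one on every arc of every wire. By (1), it is a convex combination of tours, all of which must contain the wires. Proposition 6(iii) now gives $\Psi(x(\hat w))\ge1$. This contradiction proves the theorem. □

**Remark 1.** The factor $\log\log n$ enters only through the modulus $q$ in (3). If the integer variables are binary, one can take $\mathcal F$ to be a largest family on which $z$ is constant. All of its nonempty subfamilies are roundable, and the same proof gives $k=\Omega(n\log n)$. Section 3 and the dimension estimates of Section 4 are what allow general integer variables. □

## 6. Conclusions and Future Research

We have shown that a polynomial-size linear or second-order cone formulation of the TSP, with constraints independent of the distances and exact for all metrics, needs $\Omega(n\log n/\log\log n)$ integer variables. This reduces the gap to the known upper bound from a factor of order $\log^2n$ to a factor of order $\log\log n$. In the cell model of the CETSP, under the same assumptions, the choice of cells can be left entirely to continuous variables. The visiting order cannot, even when the integer variables have unbounded range.

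Our bound falls short of the upper bound by the factor $\log\log n$, and we do not know whether this factor can be removed for general integer variables. The constant $c$ depends on the exponent $C$, and the full tradeoff between size and number of integer variables remains to be determined.

The theorem does not cover formulations whose constraints use the geometry of an instance, or formulations that are exact only for discs in the plane. Whether such formulations can make do with $O(M)$ integer variables is a natural next question for the CETSP. Proposition 3 does not use the structure of tours, and it may help to prove lower bounds for other problems in which approximate rounding loses too much.
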